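# THE FIXED POINT PROPERTY FOR BERINDE NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study which nonempty closed convex subsets of a real Banach space have the fixed point property for mappings satisfying $\|Tx-Ty\|\le\|x-y\|+L\|y-Tx\|$. For $0<L\le1$, we prove that they are exactly the compact ones. The bound $1$ cannot be increased in the class of all Banach spaces, and a noncompact set fails the property for every $L>0$. In Hilbert spaces we settle the problem for all $L>0$: a compact convex set of dimension $n\ge1$ has the property if and only if $L<\sqrt{2+2/n}$, and one of infinite dimension has it if and only if $L\le\sqrt2$. The mappings are not assumed to be continuous.

**KEYWORDS:** Berinde nonexpansive mapping, fixed point property, compactness, Jung constant.

**AMS Subject Classification:** 47H09, 47H10, 46B20.

## 1. Introduction and preliminaries

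Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $T:C\to C$. Convergence theorems for iteration methods often assume that $T$ has a fixed point. For nonexpansive mappings, this assumption usually follows from the geometry of $C$.

In 1965, Browder, Göhde and Kirk showed that a nonexpansive $T$ has a fixed point when $C$ is bounded and $X$ is uniformly convex; see [7]. In 2026, an extension to all reflexive spaces was announced in [15], and Japón and Laguna-Ricart [9] found an unbounded closed convex set on which every nonexpansive self-mapping has a fixed point.

In 2004, Berinde [3] studied mappings such that, for some $\delta\in(0,1)$ and $L\ge0$,
$$\|Tx-Ty\|\le\delta\|x-y\|+L\|y-Tx\|,\qquad x,y\in C.$$
They always have fixed points, however large $L$ is. In 2017, Kosol [12] considered the limiting case $\delta=1$.

**Definition 1.1.** Let $L>0$. A mapping $T:C\to C$ is *$L$-Berinde nonexpansive* if
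$$\|Tx-Ty\|\le\|x-y\|+L\|y-Tx\|,\qquad x,y\in C.\tag{1.1}$$
We say that $C$ has the *$L$-fixed point property* if every such mapping has a fixed point.

In 2019, Chumpungam and Kettapun [5] studied a three-step iteration for three Berinde nonexpansive mappings in a uniformly convex space. Among their hypotheses is the existence of a common fixed point. Existence for a multivalued version of the class was considered by Bunlue and Suantai [4]. As far as we know, the sets $C$ and constants $L$ for which (1.1) alone gives a fixed point have not been determined.

Two features of (1.1) separate this question from the classical ones. First, $T$ may be discontinuous, so Schauder's theorem does not apply. Klee [11] obtained approximate fixed points for mappings with small jumps, and Adams and Frick [1] found the optimal estimate on Euclidean balls. Their estimate involves Jung's constant $\sqrt{2+2/n}$, which also appears below.

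Second, taking $y=Tx$ gives $\|T^2x-Tx\|\le\|Tx-x\|$, whatever $L$ is. Klee [10] and Lin and Sternfeld [13] constructed continuous and Lipschitz fixed point free mappings on noncompact convex sets, but a Lipschitz constant close to $1$ does not imply this inequality.

We use three known results. The first is the Kakutani–Fan–Glicksberg theorem applied to the convexification of $T$, as in López Pouso [14]; see also [6, Section 2].

**Proposition 1.2.** If $C$ is compact and $T:C\to C$ is any mapping, there is $z\in C$ such that $z\in\overline{\operatorname{co}}\,T(C\cap B(z,\varepsilon))$ for every $\varepsilon>0$.

**Proposition 1.3.** [2, Theorem 1.5.6] Let $S\subset X$ be bounded, with $0$ outside its norm closure. Then $S$ contains a basic sequence, unless its weak closure is weakly compact and does not contain $0$.

**Proposition 1.4.** [13] If $C$ is not compact, there is a Lipschitz mapping $S:C\to C$ with $\inf_{x\in C}\|Sx-x\|>0$.

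The purpose of this paper is to show that, for $0<L\le1$, the $L$-fixed point property is equivalent to compactness in every Banach space, and to settle the Hilbert space case for all $L>0$. Section 2 treats compact sets. Section 3 constructs a fixed point free mapping on every noncompact $C$, for every $L>0$.

The class (1.1) increases with $L$ and is preserved by translations and dilations. We write $\dim C$ for the dimension of the affine hull of $C$.

## 2. Existence Theorem and Sharpness

Put $L_n=\sqrt{2+2/n}$ for $n\ge1$.

**Lemma 2.1.** Let $L>0$, and let $D\subset X\setminus\{0\}$ be compact with $0\in\overline{\operatorname{co}}\,D$. Suppose that
$$\|u-v\|\le L\min\{\|u\|,\|v\|\},\qquad u,v\in D.$$
Then $L>1$, and $L\ge1+1/n$ if $D$ lies in an $n$-dimensional subspace. If $X$ is a Hilbert space, these conclusions improve to $L>\sqrt2$ and $L\ge L_n$, respectively.

*Proof.* There is a Borel probability measure $\mu$ on $D$ with barycenter $0$. Let $u$ belong to its support. Every neighborhood of $u$ has positive measure, so
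$$\|u\|\le\int\|u-v\|\,d\mu(v)<L\|u\|.$$
In the $n$-dimensional case, Carathéodory's theorem lets us take $\mu$ supported on at most $n+1$ points. Choosing $u$ of mass at least $1/(n+1)$, we bound the integral by $nL\|u\|/(n+1)$.

In a Hilbert space, write $\hat v=v/\|v\|$. The identity
$$\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\,\|\hat u-\hat v\|^2$$
gives $\|\hat u-\hat v\|\le L$ on $D$. Let $\nu$ be the probability measure proportional to $\|v\|\,d\mu(v)$. Then $\int\hat v\,d\nu=0$, so for $u$ in the support of $\nu$,
$$2=\int\|\hat u-\hat v\|^2\,d\nu(v)<L^2.$$
In the $n$-dimensional case, choosing $u$ of $\nu$-mass at least $1/(n+1)$ gives $2\le nL^2/(n+1)$. □

**Theorem 2.2.** A nonempty compact convex set $C\subset X$ has the $L$-fixed point property in each of the following cases:

(i) $L\le1$;

(ii) $\dim C=n\ge1$ and $L<1+1/n$;

(iii) $X$ is a Hilbert space and $L\le\sqrt2$;

(iv) $X$ is a Hilbert space, $\dim C=n\ge1$ and $L<L_n$.

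*Proof.* Let $T$ satisfy (1.1), and take $z$ from Proposition 1.2. Let $A$ be the set of all limits of sequences $Tx_k$ with $x_k\to z$. It is compact and contains $Tz$. By compactness, each neighborhood of $A$ contains $T(C\cap B(z,\varepsilon))$ for small $\varepsilon$. Hence $z\in\overline{\operatorname{co}}\,A$.

Passing to the limit in (1.1) gives
$$\|a-b\|\le L\|z-a\|,\qquad a,b\in A.$$
If $z\notin A$, then $D=A-z$ satisfies the hypotheses of Lemma 2.1, which is impossible in each of the four cases. Thus $z\in A$. Taking $a=z$ and $b=Tz$ gives $Tz=z$. □

We next show that the Hilbert space constants are exact for every compact convex set.

**Lemma 2.3.** Let $X$ be a Hilbert space, $L\ge1$ and $\varepsilon>0$. Let $U:C\to X$ satisfy $\|U(x)\|=1$ and $x+\varepsilon U(x)\in C$. If $\|U(x)-U(y)\|\le L$ whenever $\|x-y\|\le3\varepsilon$, then $T=I+\varepsilon U$ is $L$-Berinde nonexpansive.

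*Proof.* With $h=y-Tx$, inequality (1.1) reads
$$\|h+\varepsilon U(y)\|\le\|h+\varepsilon U(x)\|+L\|h\|.$$
This is clear if $\|h\|\ge2\varepsilon$. Otherwise $\|x-y\|\le3\varepsilon$, and Ptolemy's inequality for the points $0,\varepsilon U(x),\varepsilon U(y),-h$ gives
$$\varepsilon\|h+\varepsilon U(y)\|\le\varepsilon\|h+\varepsilon U(x)\|+\varepsilon\|U(x)-U(y)\|\,\|h\|.$$
Dividing by $\varepsilon$ completes the proof. □

**Theorem 2.4.** Let $X$ be a Hilbert space. If $\dim C=n\ge1$, then $C$ fails the $L_n$-fixed point property. If $\dim C=\infty$, then $C$ fails the $L$-fixed point property for every $L>\sqrt2$.

*Proof.* Suppose $\dim C\ge n$. We may assume that $C$ contains the closed unit ball of an $n$-dimensional subspace $E$. As in [1], we use a regular simplex: take unit vectors $v_0,\dots,v_n\in E$ with $\sum v_i=0$ and $\langle v_i,v_j\rangle=-1/n$ for $i\ne j$.

Fix $0<\delta<1/2$ and put $\varepsilon=\delta/(3n)$. If $\|x\|>\delta$, set $U(x)=-x/\|x\|$. If $\|x\|\le\delta$, set $U(x)=v_i$, where $i$ is chosen so that $\langle v_i,x\rangle\le0$.

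Let $\|x-y\|\le3\varepsilon=\delta/n$. We claim that $\langle U(x),U(y)\rangle\ge-1/n$, which is equivalent to $\|U(x)-U(y)\|\le L_n$. This is clear if both points have norm at most $\delta$. If both have norm greater than $\delta$, then $\langle x,y\rangle\ge0$. If $\|x\|\le\delta<\|y\|$, then
$$\langle U(x),U(y)\rangle=-\frac{\langle v_i,y\rangle}{\|y\|}\ge-\frac{\|x-y\|}{\delta}\ge-\frac1n.$$

If $\dim C=n$, then $C\subset E$ and $x+\varepsilon U(x)\in C$ for all $x\in C$. Lemma 2.3 gives the first assertion.

If $\dim C=\infty$, replace $U(x)=v_i$ by $(v_i-x)/\|v_i-x\|$ when $\|x\|\le\delta$. This changes $U(x)$ by at most $2\delta$ and puts $x+\varepsilon U(x)$ in $[x,v_i]\subset C$. Lemma 2.3 applies with the constant $L_n+4\delta$, which can be made arbitrarily close to $\sqrt2$. □

The next example shows that the constant $1$ in Theorem 2.2(i), and the order $1/n$ in (ii), are best possible.

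**Example 2.5.** For every even $n\ge2$, there is an $n$-dimensional polytope in $\ell_\infty^{\,n+2}$ that fails the $(1+4/n)$-fixed point property.

*Proof.* Write $n=2m-2$ and $L=1+4/n=1+2/(m-1)$. Take two disjoint groups of $m$ points. Define a metric $d$ by giving distance $m/(m-1)$ to distinct points of the same group, and distance $1$ to points of different groups. Identify each point $w$ with $(d(w,w'))_{w'}\in\ell_\infty^{2m}$, and let $C$ be the convex hull of these vectors.

The sum of the coordinates over either group is constant on $C$, and differences of points of one group span a space of dimension $m-1$ supported on that group. Thus $\dim C=n$.

For each $x\in C$, fix a convex representation $x=\sum t_ww$. Then
$$\|x-w'\|=\sum_wt_w\,d(w,w'),$$
because convexity gives one inequality and the coordinate $w'$ gives the other. The average of these distances over either group is $1$. Choose a group of total weight at most $1/2$, and let $Tx$ be a point of that group with $\|x-Tx\|\ge1$.

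The mapping $T$ has no fixed point, and
$$\|x-y\|+L\|y-Tx\|\ge1+(L-1)\|y-Tx\|.$$
If $Tx$ and $Ty$ belong to different groups, then $\|Tx-Ty\|=1$. If they belong to the same group, the other group has weight at least $1/2$ in $y$, so $\|y-Tx\|\ge1/2$. The right side is then at least $m/(m-1)\ge\|Tx-Ty\|$. □

## 3. The Compactness Theorem

We construct a vector field $V$ and a positive Lipschitz function $\varphi$ that decays along $V$. The mapping will take steps along $V$ whose size is a small multiple of a high power of $\varphi$.

The use of a curve escaping from all compact sets comes from [10], and the use of the cone over it from [13]. Our field runs outward along a curve $\gamma$ and inward along $\gamma/2$. A bounded function cannot decrease at a uniform rate along the whole incoming curve, so we insert small jumps that push orbits off it. The jumps are placed where the norm is smooth in their direction, which makes them compatible with (1.1).

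**Lemma 3.1.** Suppose that $C$ contains a bounded sequence with no convergent subsequence. After a translation, $0\in C$, and there are vectors $u,z\in X$, bounded real-linear maps $\rho:X\to\mathbb R$ and $\omega:X\to\mathbb C$, and a smooth curve $\gamma:[0,\infty)\to C$ with $\gamma,\gamma',\gamma''$ bounded, such that the following hold.

(a) We have $\rho(\gamma(t))=\rho(z)=1$, $\omega(\gamma(t))=e^{it}$, and $\gamma'(2\pi n)=u$ for $n\ge1$. For some $s_0>0$, $\gamma(t)+sz\in C$ whenever $t\ge0$ and $|s|\le s_0$.

(b) There are $K_0,\delta_0>0$ such that, if $\lambda\in[1/10,1]$, $\lambda'\in[0,1]$ and $\Delta=\|\lambda\gamma(t)-\lambda'\gamma(t')\|\le\delta_0$, then $|\lambda-\lambda'|+|t-t'|\le K_0\Delta$.

(c) For every $\eta>0$ there is $\theta>0$ such that $|f(z)|\le\eta$ whenever $f\in X^*$, $\|f\|\le1$, and $f(v)=\|v\|$ for some $v$ with $\|v-u\|\le\theta$.

*Proof.* Take an infinite bounded uniformly separated set $S\subset C$. If $S$ is relatively weakly compact, move the origin to a weak accumulation point of $S$, which belongs to $C$. Otherwise move it to any point of $C$. By Proposition 1.3, $S\setminus\{0\}$ contains a basic sequence. Its terms are bounded and bounded away from $0$, so its coordinate functionals extend to a bounded sequence in $X^*$.

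Let $E$ be the span of the first three terms, and denote the remaining terms by $2e_0,2e_1,\dots$. Choose $a\ne0$ in the interior of $E\cap\frac12C$ relative to $E$. In a two-dimensional subspace of $E$ containing $a$, choose $u\notin\mathbb Ra$ at which the norm of that subspace is differentiable, with derivative $\ell$. Put $z=a-\ell(a)u/\|u\|$. Then $\ell(z)=0$, so
$$\|u+sz\|=\|u\|+o(s)\qquad(s\to0).$$
For $f,v$ as in (c),
$$sf(z)\le\|v+sz\|-\|v\|\le\|u+sz\|-\|u\|+2\theta.$$
Taking $s$ small and of both signs, and then $\theta$ small, proves (c).

Complete $a,u$ to a basis $a,u,u'$ of $E$. Shrinking $u$ and $u'$, which does not change $z$, we arrange that
$$a+(\sin t)u+(\cos t)u'+sz\in\tfrac12C$$
for all $t$ and all $|s|\le s_0$, for some $s_0>0$. Take a smooth $\beta\ge0$ supported in $(-4,4)$ with $\sum_{n\in\mathbb Z}\beta(t-2\pi n)=1$. In particular, $\beta=1$ near $0$. Define
$$\gamma(t)=a+(\sin t)u+(\cos t)u'+\sum_{n\ge0}\beta(t-2\pi n)e_n.$$
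Using the first three coordinate functionals, choose $\rho,\omega$ vanishing on every $e_n$, with
$$\rho(a)=1,\quad\rho(u)=\rho(u')=0,\quad\omega(a)=0,\quad\omega(u)=i,\quad\omega(u')=1.$$
This gives (a).

For (b), applying $\rho$ gives $|\lambda-\lambda'|=O(\Delta)$, and hence $\|\gamma(t)-\gamma(t')\|=O(\Delta)$. Applying $\omega$ gives $t'=t+2\pi m+O(\Delta)$ for an integer $m$. Put $p_n=\beta(t-2\pi n)$. The remaining coordinate functionals give $|p_n-p_{n-m}|=O(\Delta)$, uniformly in $n\in\mathbb Z$.

The sequence $(p_n)$ is supported on two consecutive integers, and $p_j\ge1/2$ for some $j$. If $m\ne0$, one of $p_{j+m},p_{j-m}$ is zero. This is impossible for small $\Delta$, so $m=0$. □

We keep these objects until the end of the proof of Theorem 3.4. Constants in $O(\cdot)$ depend only on them. Put
$$\Sigma=\{\lambda\gamma(t):0\le\lambda\le1,\ t\ge0\},\qquad d(x)=\operatorname{dist}(x,\Sigma),\qquad b(x)=\operatorname{dist}(x,[0,\gamma(0)]).$$
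Then $\Sigma$ is a bounded subset of $C$, and $d\le b$.

Fix a sufficiently small $\delta_1>0$ and let
$$\Omega=\{x\in X:d(x)<\delta_1,\ \rho(x)>1/8\}.$$
Suppose $x\in\Omega$ and $\lambda\gamma(t)\in\Sigma$ is within $2\delta_1$ of $x$. Then $\lambda\ge1/10$, $1/20\le|\omega(x)|\le2$, and $\omega(x)$ has a unique argument $\sigma(x)$ within distance $1$ of $t$. By Lemma 3.1(b), this argument does not depend on the chosen point of $\Sigma$. Moreover,
$$|\sigma(x)-t|=O(\|x-\lambda\gamma(t)\|).\tag{3.1}$$
Two points $x,y\in\Omega$ with $\|x-y\|<\delta_1$ admit a common choice of $\lambda\gamma(t)$. Thus $\sigma>-1$ is a continuous branch of $\arg\omega$ on $\Omega$, and $|\sigma(x)-\sigma(y)|=O(\|x-y\|)$ for such pairs.

Let $\alpha>0$ be a small parameter, and put
$$\tau=\alpha^{3/2},\qquad r=\alpha^{5/4},$$
so that $\alpha^2\ll\tau\ll r\ll\alpha$. Write $[s]=\min\{1,\max\{0,s\}\}$ and $q_n=\frac12\gamma(2\pi n)$ for $n\ge1$. For $x\in X$, define
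$$\begin{aligned}
\chi(x)&=[3-d(x)/r]\,\max\{[2\rho(x)-\tfrac12],\ [2-2b(x)/\tau]\},\\
t(x)&=\begin{cases}\max\{0,\ \sigma(x)+\alpha(2[8\rho(x)-6]-1)\},&x\in\Omega,\\0,&x\notin\Omega,\end{cases}\\
k(x)&=\alpha^2\big[1-\inf_{n\ge1}\|x-q_n\|/r\big].
\end{aligned}$$
The shift of $\sigma$ in $t(x)$ is $-\alpha$ when $\rho\le3/4$ and $+\alpha$ when $\rho\ge7/8$. Let $\operatorname{sg}(x)=1$ if $\rho(x)\ge1/2$, and $\operatorname{sg}(x)=-1$ otherwise. Set
$$G(x)=\chi(x)\gamma(t(x)),\qquad F(x)=G(x)+\operatorname{sg}(x)k(x)z,\qquad V(x)=F(x)-x.$$
Finally, put
$$J(x,y)=\begin{cases}2\operatorname{sg}(x)k(x)z,&\operatorname{sg}(y)\ne\operatorname{sg}(x),\\0,&\operatorname{sg}(y)=\operatorname{sg}(x).\end{cases}$$

**Lemma 3.2.** For all sufficiently small $\alpha$, the following hold.

(i) If $b(x)\le2\tau$ and $\rho(x)\le3/4$, then $t(x)=0$ and $k(x)=0$.

(ii) If $\|x-q_n\|<2r$, then $x\in\Omega$ and
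$$\rho(x)=\tfrac12+O(r),\qquad\sigma(x)=2\pi n+O(r),\qquad\chi(x)=2\rho(x)-\tfrac12,$$
$$V(x)=-\tfrac12\alpha u+O(r),\qquad\operatorname{sg}(x)\rho(V(x))=|\rho(x)-\tfrac12|+k(x).$$

(iii) The mapping $F$ is bounded, takes values in $C$, and vanishes where $d\ge3r$.

(iv) There is $A\ge1$, depending on $\alpha$, such that
$$\|F(y)-F(x)+J(x,y)\|\le A\|y-x\|,\qquad x,y\in X.$$

*Proof.* If $x\in\Omega$ and $b(x)\le2\tau$, then $\sigma(x)=O(\tau)$ by (3.1). This gives $t(x)=0$ in (i).

If $\|x-q_n\|<2r$, the estimates for $\rho$ and $\sigma$ follow from Lemma 3.1(a) and (3.1). In particular, $b(x)>2\tau$, which completes (i). Since also $d(x)<2r$, we have $\chi(x)=2\rho(x)-1/2$ and $t(x)=\sigma(x)-\alpha$. Therefore
$$V(x)=\tfrac12\big(\gamma(2\pi n-\alpha)-\gamma(2\pi n)\big)+O(r)=-\tfrac12\alpha u+O(r),$$
and $\rho(V(x))=\rho(x)-1/2+\operatorname{sg}(x)k(x)$. This proves (ii).

If $k(x)=0$, then $F(x)\in\Sigma$. If $k(x)>0$, then $\chi(x)=1/2+O(r)$, and
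$$F(x)=\chi(x)\Big(\gamma(t(x))\pm\frac{k(x)}{\chi(x)}z\Big)\in C$$
by Lemma 3.1(a). The rest of (iii) is immediate.

The open sets $\Omega$, $\{d>3r\}$ and $\{\rho<1/4\}$ cover $X$. On the first, $G$ is locally Lipschitz with a uniform constant. On the second, $G=0$. On the third, $G=\chi\gamma(0)$ by (i), since $\chi>0$ there forces $b<\tau$. Hence $G$ is Lipschitz on $X$. As $k$ is Lipschitz and
$$F(y)-F(x)+J(x,y)=G(y)-G(x)+\operatorname{sg}(y)\big(k(y)-k(x)\big)z,$$
assertion (iv) follows. □

For a function $\psi$ that is Lipschitz near $x\in C$, write
$$\dot\psi(x)=\limsup_{s\downarrow0}\frac{\psi(x+sV(x))-\psi(x)}s.$$

**Lemma 3.3.** For every sufficiently small $\alpha$, there are a Lipschitz function $\varphi:X\to[0,\infty)$ and $c_1\in(0,1]$ such that, on $C$,
$$\varphi>0,\qquad\varphi\ge d-\tau,\qquad\dot\varphi\le-c_1\varphi.$$

*Proof.* **Step 1. Attraction to $\Sigma$.** We show that
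$$\dot d(x)\le-d(x)/2\quad\text{whenever }d(x)\ge\tau.\tag{3.2}$$
If $\chi(x)=0$, then $k(x)=0$ and $F(x)=0$. Since $\Sigma$ is star-shaped about $0$, we get $\dot d\le-d$.

If $\chi(x)>0$, then $d(x)<3r$. Also $b(x)\ge\tau$, so $\rho(x)>1/4$ and $x\in\Omega$. Take any $y=\lambda\gamma(t_1)\in\Sigma$ with $\|x-y\|<3r$. By (3.1), $|t(x)-t_1|\le2\alpha$. For $0<s<1$, write
$$(1-s)y+sG(x)=\nu\big((1-\xi)\gamma(t_1)+\xi\gamma(t(x))\big),$$
where $0<\nu\le1$, $0\le\xi\le1$ and $\nu\xi=s\chi(x)\le s$. Since $\gamma''$ is bounded, this point is within $O(s\alpha^2)$ of $\nu\gamma((1-\xi)t_1+\xi t(x))\in\Sigma$. As $k\le\alpha^2$,
$$d(x+sV(x))\le(1-s)\|x-y\|+O(s\alpha^2).$$
Taking the infimum over $y$ gives $\dot d\le-d+O(\alpha^2)$, and (3.2) follows.

**Step 2. Three functions near $\Sigma$.** Let $N=\{x\in C:d(x)\le\tau\}$. On $N$, the first factor of $\chi$ equals $1$, and $-O(\tau)\le\rho\le1+O(\tau)$. On $N\cap\Omega$, we have $\sigma\ge-O(\tau)$ and
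$$\dot\sigma(x)=\operatorname{Im}\frac{\omega(F(x))}{\omega(x)}=\frac{\chi(x)\sin(t(x)-\sigma(x))}{|\omega(x)|}+O(\alpha^2).$$
Consequently, on $N$,
$$\dot\sigma\ge\frac\alpha4\ \text{ if }\rho\ge\frac78,\qquad\dot\sigma\le-\frac\alpha{10}\ \text{ if }\frac38\le\rho\le\frac34\text{ and }\sigma\ge\alpha.\tag{3.3}$$
By convexity of $b$,
$$\dot b(x)\le-b(x)\quad\text{if }F(x)\in[0,\gamma(0)].\tag{3.4}$$

Let $I_n=[2\pi n-\tau,2\pi n+\tau]$ for $n\ge1$. Define a continuous sawtooth function $\Theta:\mathbb R\to[0,2\pi]$ as follows. It vanishes on $(-\infty,\alpha]$ and has slope $1$ on $(\alpha,\infty)\setminus\bigcup I_n$. On each $I_n$, it is affine and vanishes at the right endpoint.

The functions $e^{-\sigma}$ and $\Theta\circ\sigma$ are bounded on $\Omega$ and uniformly Lipschitz on pairs at distance less than $\delta_1$. They are therefore Lipschitz on $\Omega$. Extend them to bounded nonnegative Lipschitz functions $P$ and $Q_0$ on $X$, and put $Q=[8\rho-2]Q_0$. On $N$, the derivatives $\dot P,\dot Q,\dot b$ are bounded above by a constant $K_\alpha$.

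For a small $c>0$, chosen after $\alpha$, define
$$\begin{aligned}
\varphi_1&=(\tfrac78-\rho)^++100(\tfrac34-\rho)^++cP,\\
\varphi_2&=3-\rho+4b/\tau,\\
\varphi_3&=9-\min\{|\rho-\tfrac12|,\tfrac14\}+cQ+c^2b,
\end{aligned}$$
and let $g=\max\{0,\min\{\varphi_1,\varphi_2,\varphi_3\}\}$. On $N$, we have $\varphi_1>0$, $\varphi_2>1$ and $8\le\varphi_3\le10$. Moreover, $\varphi_1<1$ where $\rho\ge3/4$.

**Step 3. Decay on $N$.** We claim that $\dot g\le-c_2g$ on $N$ for some $c_2>0$. Let $x\in N$ and choose $j$ with $g(x)=\varphi_j(x)$. Then $\dot g(x)\le\dot\varphi_j(x)$. Since $g\le10$ on $N$, any uniform negative upper bound for $\dot\varphi_j$ suffices.

*Case $j=1$.* The inequality $\varphi_1\le10$ gives $\rho>5/8$, so $k=0$. If $\rho<7/8$, then $\dot\rho=\chi-\rho\ge1/8$, and
$$\dot\varphi_1\le-\tfrac18+cK_\alpha\le-\tfrac1{16}.$$
If $\rho\ge7/8$, then $\rho(F(x))=1$, so $\rho\ge7/8$ along $[x,F(x)]$. Near $x$ on this segment, $\varphi_1=ce^{-\sigma}$. By (3.3), $\dot\varphi_1\le-\alpha\varphi_1/4$.

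*Case $j=2$.* Here $\rho<3/4$, and $\varphi_2\le10$ gives $b\le2\tau$. By Lemma 3.2(i), $F(x)=\chi(x)\gamma(0)$. Thus (3.4) gives
$$\dot\varphi_2\le\rho-\chi-4b/\tau\le-\tfrac14,$$
because either $b\le\tau/2$ and $\chi=1$, or $4b/\tau>2$.

*Case $j=3$.* Again $\rho<3/4$. Since $\varphi_2\ge8$, we have $b>\tau$, and hence $\chi=[2\rho-1/2]$.

If $\rho\le1/4$, then $F(x)=0$. Along $[x,0]$, the function $\varphi_3$ differs from $c^2b$ by a constant. So $\dot\varphi_3\le-c^2\tau$.

If $1/4<\rho<3/4$, the derivative of $|\rho-1/2|$ along $V$ is $|\rho-1/2|+k$. When this is at least $\alpha^2/2$, we obtain
$$\dot\varphi_3\le-\tfrac12\alpha^2+2cK_\alpha\le-\tfrac14\alpha^2.$$

It remains to consider $|\rho-1/2|+k<\alpha^2/2$. Then $Q=\Theta\circ\sigma$ near $x$, and $\|x-q_n\|>r/2$ for every $n$. It follows that $\sigma(x)\notin\bigcup I_n$. Indeed, if $\sigma(x)\in I_n$, a point $\lambda\gamma(t)\in\Sigma$ within $2\tau$ of $x$ would have $\lambda=1/2+O(\tau)$ and $t=2\pi n+O(\tau)$. This would give $\|x-q_n\|=O(\tau)$, a contradiction.

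If $\sigma(x)>\alpha$, then $\Theta'(\sigma(x))=1$, and (3.3) gives
$$\dot\varphi_3\le-c\alpha/10+c^2K_\alpha\le-c\alpha/20.$$
If $\sigma(x)\le\alpha$, then $t(x)=0$ and $k(x)=0$. Also $\dot Q(x)=0$, where we use (3.3) when $\sigma(x)=\alpha$. By (3.4), $\dot\varphi_3\le-c^2\tau$. This proves the claim.

**Step 4. Extension to $C$.** Put $\varphi=g+M(d-\tau)^+$ with $M\ge1$. It is Lipschitz and positive on $C$. On $N$, the second term has derivative zero, by (3.2) when $d=\tau$. Hence $\dot\varphi\le-c_2\varphi$ there.

On $C\setminus N$, both $\|V\|$ and $g$ are bounded by a multiple of $d$ that is independent of $M$. For large $M$, (3.2) gives $\dot\varphi\le-Md/4$, while $\varphi\le2Md$. Take $c_1=\min\{c_2,1/8\}$. □

**Theorem 3.4.** Let $C$ be a noncompact closed convex subset of a real Banach space. For every $L>0$, there is an $L$-Berinde nonexpansive mapping $T:C\to C$ without fixed points.

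*Proof.* Suppose first that every bounded sequence in $C$ has a convergent subsequence. Then $C$ is unbounded. Assume $0\in C$, and take $x_n\in C$ with $\|x_n\|\to\infty$. Along a subsequence, $x_n/\|x_n\|$ converges to a unit vector $v$. By convexity and closedness, $C+v\subset C$, and $Tx=x+v$ is the required mapping.

Otherwise, use the preceding construction. Take $\theta$ from Lemma 3.1(c) for $\eta=L/(4\|\rho\|)$. Fix $\alpha$ so small that Lemmas 3.2 and 3.3 hold, that $2\|z\|\alpha^{3/4}\le L/2$, and that the error $O(\alpha^{1/4})$ in (3.11) below has norm at most $\theta$.

Choose $R$ such that $\|F\|\le R$ and $F(x)=0$ for $\|x\|\ge R$, with $R>\sup_n\|q_n\|+r$. Then
$$J(x,y)=0\quad\text{and}\quad\|F(y)-F(x)\|\le\|y-x\|\qquad\text{if }\|x\|>2R.\tag{3.5}$$
Let $\Lambda=\sup\{\varphi(x):x\in C,\ \|x\|\le2R\}$, and choose an integer $p\ge2A/c_1$. For a small $\kappa>0$, define
$$\varepsilon(x)=\kappa\min\{\varphi(x),\Lambda\}^p,\qquad Tx=x+\varepsilon(x)V(x).$$
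We take $\kappa$ so that $\varepsilon\le1$. Then $T(C)\subset C$. Since $\dot\varphi<0$, the field $V$ does not vanish on $C$, so $T$ has no fixed point.

The function $\varepsilon/\kappa$ is bounded, Lipschitz, and constant outside a bounded subset of $C$. Also $\|V(y)\|\le\|y\|+R$ and $\varphi\ge d-\tau$. Hence there is $B$, independent of $\kappa$, such that for $x,y\in C$,
$$|\varepsilon(y)-\varepsilon(x)|\,\|V(y)\|\le B\kappa\|y-x\|,\qquad\varepsilon(x)\|V(x)\|\le B\kappa\varphi(x).\tag{3.6}$$

**Step 1. The step size decreases.** Let $y=x+sV(x)$ with $0\le s\le\varepsilon(x)$. If $k(x)>0$, Lemma 3.2(ii) gives
$$\operatorname{sg}(x)\big(\rho(y)-\tfrac12\big)\ge s\,k(x).\tag{3.7}$$
Thus $J(x,y)=0$ whether or not $k(x)$ vanishes, and $\|V(y)-V(x)\|\le(A+1)\|y-x\|$. The upper right derivative of $s\mapsto\varphi(x+sV(x))$ is therefore at most
$$\dot\varphi(y)+\operatorname{Lip}(\varphi)\|V(y)-V(x)\|\le-c_1\varphi(x)+(A+2)\operatorname{Lip}(\varphi)\|y-x\|.$$
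By (3.6), this is at most $-c_1\varphi(x)/2$ when $\kappa$ is small. Integration gives
$$\varphi(Tx)\le\big(1-\tfrac12c_1\varepsilon(x)\big)\varphi(x).$$

Put $\varepsilon'=\varepsilon(Tx)$ and $\mu=\varepsilon'/\varepsilon(x)$. Then $\mu\le1$, and the first inequality in (3.6), applied to $Tx$ and $x$, gives $1-\mu\le B\kappa$. If $\|x\|\le2R$, the choice of $p$ gives
$$\mu\le e^{-A\varepsilon(x)}\le\frac1{1+A\varepsilon(x)}.\tag{3.8}$$

**Step 2. The estimate apart from the jump.** Now let $y\in C$ be arbitrary. Write $h=y-Tx$, $w=h+\varepsilon'V(y)$ and $J=J(x,y)$. Since
$$Ty-Tx=w+(\varepsilon(y)-\varepsilon')V(y),$$
we have $\|Ty-Tx\|\le\|w\|+B\kappa\|h\|$ by (3.6). Using $\varepsilon'V(x)=\mu(y-x-h)$, we also obtain
$$w+\varepsilon'J=(\mu-\varepsilon')(y-x)+(1-\mu)h+\varepsilon'\big(F(y)-F(x)+J\big),$$
where $\mu-\varepsilon'\ge0$. Apply Lemma 3.2(iv) and (3.8) if $\|x\|\le2R$, and apply (3.5) otherwise. In both cases,
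$$\|w+\varepsilon'J\|\le\|y-x\|+B\kappa\|h\|.\tag{3.9}$$

**Step 3. The jump.** We show that
$$\|w\|\le\|w+\varepsilon'J\|+\tfrac L2\|h\|.\tag{3.10}$$
Assume $J\ne0$. Then $\|x-q_n\|<r$ for some $n$, and $\operatorname{sg}(y)\ne\operatorname{sg}(x)$.

If $\|h\|\ge\varepsilon'r$, then
$$\varepsilon'\|J\|\le2\varepsilon'\alpha^2\|z\|\le2\|z\|\alpha^{3/4}\|h\|\le\tfrac L2\|h\|,$$
which proves (3.10).

If $\|h\|<\varepsilon'r$, then $\|y-x\|\le\varepsilon'r+\varepsilon(x)\|V(x)\|<r$ for small $\kappa$, uniformly in $x$ and $n$. Lemma 3.2(ii) applies to $y$ and gives
$$-\frac{2w}{\alpha\varepsilon'}=u+O(\alpha^{1/4}).\tag{3.11}$$
Choose $f\in X^*$ with $\|f\|=1$ and $f(w)=\|w\|$. Lemma 3.1(c), applied to $-f$, gives $|f(z)|\le L/(4\|\rho\|)$. Hence
$$\|w\|=f(w+\varepsilon'J)-\varepsilon'f(J)\le\|w+\varepsilon'J\|+\frac{L\varepsilon'k(x)}{2\|\rho\|}.$$
On the other hand, $\operatorname{sg}(x)(\rho(y)-1/2)\le0$. By (3.7) applied to $Tx$,
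$$\|\rho\|\,\|h\|\ge\operatorname{sg}(x)\big(\rho(Tx)-\rho(y)\big)\ge\varepsilon(x)k(x)\ge\varepsilon'k(x).$$
This proves (3.10).

Combining Steps 2 and 3,
$$\|Tx-Ty\|\le\|x-y\|+\big(2B\kappa+\tfrac L2\big)\|y-Tx\|.$$
Taking also $\kappa\le L/(4B)$ completes the proof. □

Theorems 2.2, 2.4 and 3.4, together with Example 2.5, give the two characterizations announced in the introduction.

**Corollary 3.5.** Let $0<L\le1$. A nonempty closed convex subset of a real Banach space has the $L$-fixed point property if and only if it is compact. For each $L>1$, this equivalence fails in some finite-dimensional space.

**Corollary 3.6.** Let $L>0$. A nonempty closed convex subset $C$ of a real Hilbert space has the $L$-fixed point property if and only if one of the following holds:

(i) $C$ is a single point;

(ii) $C$ is compact, $\dim C=n\ge1$ and $L<\sqrt{2+2/n}$;

(iii) $C$ is compact, $\dim C=\infty$ and $L\le\sqrt2$.

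In uniformly smooth spaces, a short argument gives a stronger form of Theorem 3.4: the mapping can be Lipschitz and have no approximate fixed points. We use mappings of constant displacement, which are studied in [8].

**Theorem 3.7.** Let $C$ be a noncompact closed convex subset of a uniformly smooth Banach space, and let $L>0$. There is a $(1+L)$-Lipschitz, $L$-Berinde nonexpansive mapping $T:C\to C$ for which $\|Tx-x\|$ is a positive constant.

*Proof.* There is $\eta>0$ such that, for all unit vectors $u,v$ with $\|u-v\|\le\eta$,
$$\|h+v\|\le\|h+u\|+\tfrac L2\|h\|,\qquad h\in X.\tag{3.12}$$
For $\|h\|\ge1/2$, it is enough to take $\eta\le L/4$. On $\|h\|\le1/2$, the function $h\mapsto\|h+v\|-\|h+u\|$ vanishes at $0$ and has derivative of norm at most $L/2$ when $\eta$ is small. This follows from the uniform continuity of the derivative of the norm on $\{1/2\le\|x\|\le3/2\}$.

Take $S$ from Proposition 1.4. The field $U(x)=(Sx-x)/\|Sx-x\|$ is Lipschitz, say with constant $A$. Choose $0<\varepsilon\le\inf\|Sx-x\|$ with $A\varepsilon\le\min\{\eta,L/2\}$, and put $T=I+\varepsilon U$. Then $T$ maps $C$ into $C$, is $(1+L)$-Lipschitz, and has constant displacement $\varepsilon$.

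Since $\|U(Tx)-U(x)\|\le\eta$, (3.12) and homogeneity give, for $h=y-Tx$,
$$\|Tx-Ty\|\le\|h+\varepsilon U(Tx)\|+A\varepsilon\|h\|\le\|h+\varepsilon U(x)\|+L\|h\|.$$
As $h+\varepsilon U(x)=y-x$, this is (1.1). □

**Remark 3.8.** By Theorem 3.4, the existence hypothesis in [5] does not follow from (1.1) on any noncompact closed convex domain, however small $L>0$ is. Two questions remain open here. We do not know whether the mapping in Theorem 3.4 can be chosen continuous in every Banach space. We also have not determined the exact threshold for a given compact convex set outside Hilbert spaces.

## References

1. H. Adams and F. Frick, An optimal Brouwer's fixed point theorem for discontinuous functions, arXiv:2512.14934 (2025).
2. F. Albiac and N. J. Kalton, Topics in Banach Space Theory, Springer, New York, 2006.
3. V. Berinde, Approximating fixed points of weak contractions using the Picard iteration, Nonlinear Anal. Forum 9 (2004), 43–53.
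4. N. Bunlue and S. Suantai, Existence and convergence theorems for Berinde nonexpansive multivalued mapping on Banach spaces, Afr. Mat. 30 (2019).
5. D. Chumpungam and A. Kettapun, Stability and rate of convergence of some iteration methods for Berinde contractions, J. Nonlinear Anal. Optim. 10 (2019), 21–34.
6. R. Figueroa and G. Infante, A Schauder-type theorem for discontinuous operators with applications to second-order BVPs, arXiv:1507.08124 (2015).
7. K. Goebel and W. A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, Cambridge, 1990.
8. K. Goebel and M. Szczepanik, A problem concerning mappings with constant displacement, RIMS Kôkyûroku 1298 (2002).
9. M. Japón and J. Laguna-Ricart, An unbounded convex set with the fixed point property for nonexpansive mappings, arXiv:2610.14868 (2026).
10. V. Klee, Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955), 30–45.
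11. V. Klee, Stability of the fixed-point property, Colloq. Math. 8 (1961), 43–46.
12. S. Kosol, Weak and strong convergence theorems of some iterative methods for common fixed point of Berinde nonexpansive mappings, Thai J. Math. 15 (2017), 629–639.
13. P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633–639.
14. R. López Pouso, Schauder's fixed-point theorem: new applications and a new version for discontinuous operators, Bound. Value Probl. 2012 (2012).
15. OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint (2026), github.com/openai/math.
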